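\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Disagreement Breaks the Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Like-minded partners who observe only joint output can be bounded away from efficiency in every public equilibrium, however patient they are. We show that disagreement about the technology removes this bound. Suppose that players hold fixed models, and that any two models either coincide or, under some choice of technologies, never make the same forecast. The limit set of equilibrium payoffs, when it has an interior, is then a product with one factor for each like-minded camp. If all members disagree, a folk theorem for actual play holds whichever member is right: actions must be individually enforceable, but deviators need not be identifiable. In partnerships with nearly correct models, output forecasts that differ by $\varepsilon$ suffice when $1-\delta$ is below a multiple of $\varepsilon^2$, and this order is sharp. Under a full-dimension condition, near efficiency extends to confident Bayesians who disagree about the value of breakthroughs.

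\vspace{.4cm}
\noindent \textit{JEL} Codes: C73, D23, D83, M14.

\noindent \textbf{Keywords:} disagreement; teamwork; moral hazard; repeated games; folk theorem.
\end{abstract}
\newpage

\section{Introduction}
\begin{quote}
\textit{``It were not best that we should all think alike; it is difference of opinion that makes horse-races.''}
\begin{flushright}(Mark Twain)\end{flushright}
\end{quote}

Partners who observe only their joint output cannot tell who is to blame for a failure. To make everyone work they must punish everyone at once, and collective punishment destroys surplus. \citet{Holmstrom} saw here a role for an outsider, who breaks the team's budget by collecting the penalties. \citet{RMM} showed that a long relationship cannot replace the outsider: in their repeated partnership, public equilibria stay bounded away from efficiency at every discount factor. The folk theorem of \citet{FLM} avoids the difficulty by assuming that deviations by different players can be told apart statistically. That assumption fails in a team that only sees whether its project has succeeded.

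\citet{Bonomi2024} points to another source of motivation. Co-workers who openly hold different models of the technology each expect the evidence to prove them right, and this can make them work harder. The analysis covers two periods and leaves welfare largely open. In a Bayesian version with one technology, the gain in output is proportional to the mean squared distance between priors \citep{Bonomi2025}, so a small disagreement pays a small dividend. How much of the team problem can disagreement solve in a lasting relationship, and how much disagreement does it take?

We find that it can remove the entire loss, and that patient players need only an arbitrarily small amount of it. The reason is as follows. Incentives in a repeated team come from promises about future play. After a run of successes every member is owed a great deal, and a like-minded team cannot honor all these claims together. It must therefore build waste into the relationship from the start. A disagreeing team can instead stage a \emph{dispute}, in which two members stake their claims on their own forecasts of the next outcome. Each regards her terms as fair. Yet, because the forecasts differ, the sum of the two claims falls \emph{whatever the outcome}. The dispute does the job of Holmstr\"om's outsider.

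We develop this idea in four theorems. The first two concern finite games with public monitoring and fixed models. We assume that any two models are either identical or in conflict, meaning that under some choice of technologies they make different forecasts whatever the efforts. Theorem \ref{thm:product} characterizes the payoffs of patient players. The limit set, when it has an interior, is a Cartesian product over like-minded camps, so no constraint links players who disagree. These payoffs are subjective, and might reflect nothing more than the hope of winning disputes. Theorem \ref{thm:play} shows that the gain is real. Any enforceable action profile with payoffs in the interior of the product can be played in all but a vanishing discounted share of periods, whichever member is right. When all members disagree, this gives a folk theorem without any condition for identifying the deviator. If voluntary payments are possible, a single dissenter is enough to sustain any enforceable profile that everyone strictly prefers to a static equilibrium.

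The other two theorems concern partnerships with nearly correct models. Theorem \ref{thm:rate} shows that output forecasts $\varepsilon$ apart suffice once $1-\delta$ is below a multiple of $\varepsilon^2$. The remaining loss is at most proportional to the error in the models, and a converse shows that the order $\varepsilon^2$ cannot be improved. Theorem \ref{thm:bayes} allows for Bayesian players who disagree about the value of breakthroughs and eventually learn the truth. If the like-minded limit set has an interior, sufficiently confident priors bring play close to the first best, even in teams for which every common prior entails a fixed loss.

These results describe what a team can sustain. Repeating a static equilibrium remains an equilibrium, so disagreement makes efficiency possible without making it inevitable.

\subsection{Literature Review}

From \citet{Bonomi2024,Bonomi2025} we take the question, the notion of open disagreement between technology views, and the observation that each side expects vindication. That observation also drives \citet{CheKartik}, \citet{VanDenSteen} and \citet{KLS}. In these papers evidence matters because it changes someone's mind. Here it matters because it settles a wager, even if nobody is persuaded. \citet{GervaisGoldstein} show that overconfidence can reduce free riding by changing a worker's static incentives. Our disagreements can be too small to affect any strict static preference.

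We use the recursive method of \citet{APS} and the scoring method of \citet{FL}. With one camp, Theorem \ref{thm:product} is the characterization in the latter paper, and the passage from scores to equilibria adapts its argument. Known ways around the partnership bound include dropping discounting \citep{Radner}, delaying information \citep{AMP}, communication \citep{Kandori}, private strategies \citep{KandoriObara}, and mediation \citep{RahmanObara}. We keep discounting, the monitoring structure and public strategies, and drop only exact agreement. \citet{FudenbergYamamoto} allow for unknown monitoring, but their equilibria are belief-free and so cannot exploit differences in beliefs. Our rate calculations are in the spirit of \citet{HornerTakahashi} and \citet{SugayaWolitzky}. Payoff sets that move with a slowly changing state, as in the proof of Theorem \ref{thm:bayes}, appear in \citet{PeskiWiseman}.

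That different beliefs enlarge the set of subjective equilibrium payoffs goes back to \citet{Aumann}, and \citet{EliazSpiegler} study bets whose outcome a party can manipulate. Unequal discount factors create similar gains from trade in repeated games \citep{LehrerPauzner,Sugaya}. Our contribution is to show that speculative gains can replace the destruction of real surplus. To our knowledge, the product structure and its consequences for efficient play are new.

Section \ref{sec:example} gives an example and section \ref{sec:model} sets out the game. Section \ref{sec:patient} treats patient teams, section \ref{sec:small} small disagreements, and section \ref{sec:learning} players who change their minds. Section \ref{sec:conclusion} concludes. All proofs are in the appendix.

\section{A Simple Illustration}\label{sec:example}

Ann and Bob run a project in every period. Each privately decides whether to work, at a cost of $5$. A success is worth $20$ to each of them. It occurs with probability $0.4$ if both work, $0.2$ if one works, and $0.1$ if neither does. Table \ref{tab} reports the expected payoffs.

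\begin{table}[h!]
\caption{Stage Payoffs}\label{tab}
\centering
\begin{tabular}{c|c|c|}
\multicolumn{1}{c}{} & \multicolumn{1}{c}{Work} & \multicolumn{1}{c}{Shirk}\\ \cline{2-3}
Work & $3,\ 3$ & $-1,\ 4$\\ \cline{2-3}
Shirk & $4,\ -1$ & $2,\ 2$\\ \cline{2-3}
\end{tabular}
\end{table}

Suppose first that they agree on these numbers. Effort raises the chance of success by at most $0.2$, so a partner works only if a failure costs her at least $5$ in future payoffs. When both work, failure still has probability $0.6$. Motivating both therefore destroys at least $0.6\times10=6$ per period, while cooperation adds only $2$. A lone worker lowers total surplus. As a result, \emph{nobody ever works in any public equilibrium, at any discount factor}. The same is true if both partners overestimate every success probability by the same $\varepsilon<0.4$.

Now let only Ann overestimate these probabilities by $\varepsilon>0$. She agrees with Bob about the marginal product of effort, and shirking remains strictly dominant for both. Keep an account of the future payoff promised to each partner, measured by that partner's own model. In a normal period both work, and each account is credited in proportion to the surprise in output, $y\in\{0,1\}$. If only Ann's account grows too large, she is repaid by resting while Bob works. The difficulty arises when both accounts are large.

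At that point Ann works alone for a period, and the accounts are credited with
\[
x_A(y)=B\,(y-\underbrace{(0.2+\varepsilon)}_{\text{Ann's forecast}}),\qquad
x_B(y)=-B\,(y-\underbrace{0.2}_{\text{Bob's forecast}}).
\]
For $B>30$, Ann strictly prefers to work and Bob to shirk. Each expects a credit of zero. However,
\begin{equation}\label{eq:sum}
x_A(y)+x_B(y)=-B\varepsilon\qquad\text{for both }y=0\text{ and }y=1 .
\end{equation}
A high enough stake thus retires any desired amount of joint claims in one period. Patient partners can afford the stake, because it is small relative to the value of their relationship.

By Theorem \ref{thm:product}, the set of subjective equilibrium payoffs converges to the square $[2+20\varepsilon,4+20\varepsilon]\times[2,4]$. The payoff from mutual work is its center. By Theorem \ref{thm:play}, both partners can be made to work in all but a vanishing discounted share of periods, whether Ann or Bob is right. Any amount of optimism on Ann's part takes a patient team from no effort to almost full effort, provided that Bob does not share it.

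\section{The Production Game}\label{sec:model}

\subsection{Objective Process}

There are $n\ge2$ players. In each period, player $i$ chooses an action $a_i=(k_i,e_i)$ from a finite set $A_i=K_i\times\mathcal E_i$. The technology $k_i$ is publicly observed and the effort $e_i$ is hidden. The public outcome $y$ lies in a finite set $Y$ and records the technologies used, so $Y$ is partitioned into sets $Y_k$, one for each technology profile $k$. Player $i$ receives $r_i(a_i,y)$.

A \emph{law} $P$ assigns to each action profile $a=(k,e)$ a distribution $P(a)$ on $Y_k$. For a profile $\alpha$ of independent mixed actions, $P(\alpha)$ is the induced distribution, and $P(\alpha)f$ is the expectation of $f:Y\to\R$. Outcomes are drawn from a true law $Q$, independently across periods given the actions. With a single technology, this is an arbitrary finite game with public monitoring.

\subsection{Subjective Models and Disagreement}

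Player $i$ believes that outcomes follow a law $P_i$, her \emph{model}. Models are common knowledge. Her subjective stage payoff is $u_i(a)=P_i(a)\,r_i(a_i,\cdot)$.

\begin{definition}
Laws $P$ and $P'$ \emph{conflict} if there is a technology profile $k$ such that $P(\alpha)\neq P'(\alpha)$ for every mixed profile $\alpha$ that uses $k$ with probability one.
\end{definition}

\begin{assumption}\label{ass:conflict}
The models of any two players either are identical or conflict.
\end{assumption}

A \emph{camp} is a maximal set of players with the same model. An optimist and a skeptic conflict if the optimist expects more output at every effort profile. The champions of two rival technologies conflict if one of them always expects more output when the whole team uses her favorite. These correspond to the vertical and horizontal disagreement of \citet{Bonomi2024}. The definition puts no lower bound on the distance between models.

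\subsection{Timeline and Equilibrium}

Each period $t=0,1,\dots$ begins with a public uniform draw, on whose distribution all agree. Players then act simultaneously and observe $y_t$. They maximize expected average discounted payoffs with discount factor $\delta\in(0,1)$. A strategy is public if it depends only on the draws and the past outcomes.

\begin{definition}
An \emph{equilibrium} is a profile of public strategies such that, after every public history, each player's continuation strategy is a best reply according to her own model.
\end{definition}

Let $E(\delta)\subset\R^n$ be the set of equilibrium payoff vectors, with each coordinate evaluated by its owner's model. To measure what the team actually does, fix a target profile $a^*$. The \emph{loss} of an equilibrium under a law $Q$ is
\[
(1-\delta)\sum_{t\ge0}\delta^t\,{\Pr}_Q(a_t\neq a^*).
\]
Expected payoffs under $Q$ differ from those of playing $a^*$ forever by at most $2\max|r_i|$ times the loss.

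\subsection{Discussion of the Main Assumptions}

\paragraph{Conflict} Forecasts must differ at every effort profile, including the lowest. Otherwise large stakes could drive the players to efforts about which they agree.

\paragraph{Fixed Models} Until section \ref{sec:learning}, nobody changes her model. When models have a common support, this is the testing rule of \citet{Bonomi2024} with a test of size zero.

\paragraph{Public Strategies} The equilibria we construct are immune to all deviations, public or not. Our upper bounds, including those for like-minded teams, concern public equilibria only.

\paragraph{Welfare} Subjective payoffs count speculative gains that cannot all be realized. We therefore judge a team by its loss, and we require the loss to be small under every member's model. This follows the belief-neutral approach of \citet{BSX}.

\section{Patient Teams: The Power of Disputes}\label{sec:patient}

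We first describe the incentives that promises can provide in one period.

\begin{definition}
A \emph{scheme} is a mixed profile $\alpha$ and a function $x:Y\to\R^n$ such that (i) $P_i(\alpha)x_i=0$ for every $i$, and (ii) $\alpha$ is a Nash equilibrium of the game with payoffs $u_i(a)+P_i(a)x_i$. A profile is \emph{enforceable} if it is part of some scheme.
\end{definition}

Enforceability only asks that each player could be motivated by some bonus. It does not ask that the bonuses balance. Following \citet{FL}, define the \emph{score} of a vector of weights $\lambda\in\R^n$ as
\begin{equation}\label{eq:score}
S(\lambda)=\sup_{\text{schemes }(\alpha,x)}\Big\{\lambda\cdot u(\alpha)-\underbrace{\max_{y\in Y}\lambda\cdot x(y)}_{\text{value burnt}}\Big\}.
\end{equation}
If all players with nonzero weight share a model, then $\lambda\cdot x$ has mean zero under it, and the value burnt is nonnegative. Equation \eqref{eq:sum} shows that it can be negative otherwise. This is a general fact.

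\begin{lemma}\label{lem:infinite}
Under Assumption \ref{ass:conflict}, $S(\lambda)=+\infty$ whenever $\lambda$ puts nonzero weight on members of two different camps.
\end{lemma}

For a camp $J$, extend each $\lambda\in\R^J$ by zeros and define
\[
V_J=\{v\in\R^J:\ \lambda\cdot v\le S(\lambda)\text{ for all }\lambda\in\R^J\},\qquad V=\prod_{\text{camps }J}V_J .
\]
The set $V_J$ is what the camp could achieve if outsiders could be motivated for free.

\begin{theorem}\label{thm:product}
Under Assumption \ref{ass:conflict}, $E(\delta)\subseteq V$ for every $\delta$. Every compact subset of the interior of $V$ is contained in $E(\delta)$ for all $\delta$ close enough to one.
\end{theorem}

In particular, $E(\delta)$ converges to $V$ whenever $V$ has an interior. In a like-minded team an efficient payoff is at best on the boundary of the equilibrium set, where there is no room to reward everyone. In a disagreeing team it can be in the interior. The next result turns this room into actual play.

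\begin{theorem}\label{thm:play}
Let Assumption \ref{ass:conflict} hold, and let $a^*$ be an enforceable pure profile with $u(a^*)$ in the interior of $V$. For every $\eta>0$ and all $\delta$ close enough to one, there is an equilibrium with payoff $u(a^*)$ whose loss is below $\eta$ under every player's model.

The loss can simultaneously be kept below $\eta$ under any given finite set of further laws $Q$, provided that for each such $Q$ and each $i$, either $Q(a^*)=P_i(a^*)$ or $Q$ conflicts with $P_i$.
\end{theorem}

This does not follow from Theorem \ref{thm:product} alone. A player whose model is wrong is systematically surprised, so her account drifts toward the boundary, where cooperation has to be interrupted. The equilibrium uses her error to offset the drift. A short opening phase reveals which law fits the data. After that she is occasionally assigned a large wager, which she considers fair and which in truth pushes her account back toward the center. Nobody gains by distorting the opening phase, because its verdict affects how promises are delivered and leaves their value unchanged.

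\begin{corollary}[Folk theorem]\label{cor:folk}
Suppose that every two players' models conflict and that every pure profile is enforceable. Then Theorem \ref{thm:play} applies to every pure profile $a^*$ such that
\[
\min_{a_{-i}}\max_{a_i}u_i(a)\;<\;u_i(a^*)\;<\;\max_a u_i(a)\qquad\text{for all }i .
\]
\end{corollary}

The upper inequality holds whenever $i$ is tempted to deviate from $a^*$. The corollary needs neither pairwise identifiability nor a full-dimensional set of feasible payoffs. It applies, for example, to teams of any size whose members work or shirk and observe only success or failure.

\paragraph{Team Formation} A manager may not have $n$ different worldviews to choose from. If co-workers can make voluntary payments, two are enough. Formally, let each player's observed choice $k_i$ also specify whether she pays an amount $T$ to one co-worker of her choice. Payments enter payoffs additively and do not affect output. No contract enforces them.

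\begin{proposition}[One dissenter]\label{prop:dissenter}
Let Assumption \ref{ass:conflict} hold with at least two camps. Let $a^*$ be an enforceable pure profile, and let $\alpha^0$ be a static Nash equilibrium with $u_i(a^*)>u_i(\alpha^0)$ for all $i$. If payments of size $T>\sum_i[u_i(a^*)-u_i(\alpha^0)]$ are allowed, then Theorem \ref{thm:play} applies to $a^*$, played without payments.
\end{proposition}

Without payments, the size of the camps matters. Consider the \emph{linear team}. Each member works at cost $c$ or shirks, and values a success at $1$. Camp $J$ believes that the success probability with $w$ workers is $p_J+bw\in(0,1)$. The intercepts $p_J$ are distinct, and $b<c<nb$.

\begin{proposition}\label{prop:camps}
In the linear team, the payoff vector of full effort is in the interior of $V$ if every camp has fewer than $c/b$ members. It lies outside $V$ if some camp has more than $c/b$ members.
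\end{proposition}

Full effort thus requires that no camp be large enough to profit from its own work. If the social return to effort, $nb/c$, is held fixed, then $\lfloor nb/c\rfloor+1$ equally sized camps suffice, however large the team.

\section{How Much Disagreement Is Needed?}\label{sec:small}

We now fix the true technology and let the models approach it. There is one technology, $y\in Y\subset\R$ is joint output, effort levels are real numbers, and $r_i=s_iy-c_i(e_i)$. The true law $Q$ has full support, and $\mu(e)$ is expected output under $Q$.

\begin{assumption}[Partnership]\label{ass:partner}
The following hold under $Q$.
\begin{enumerate}[(i)]
\item Both $\mu$ and $c_i$ are strictly increasing in $e_i$. For each $e_{-i}$, the ratio of the increment in $c_i$ to the increment in $\mu$ between consecutive effort levels is strictly increasing.
\item The stage game has a strict Nash equilibrium $e^0$. Every player strictly prefers the target $e^*$ to $e^0$, and no player's effort at $e^*$ is a best reply.
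\end{enumerate}
\end{assumption}

The second sentence of (i) is vacuous with two effort levels. Let $\mu_i(e)$ be expected output under $P_i$. The models are \emph{$\zeta$-accurate} if $\|P_i(e)-Q(e)\|_1\le\zeta$ for all $i$ and $e$. They are \emph{$\varepsilon$-ranked} if $\mu_i(e)-\mu_j(e)\ge\varepsilon>0$ for all $e$ and all $i<j$.

\begin{theorem}\label{thm:rate}
Under Assumption \ref{ass:partner} there are constants $\zeta_0,\kappa,C>0$, independent of the models, with the following property. If the models are $\varepsilon$-ranked and $\zeta$-accurate with $\zeta\le\zeta_0$, and if
\[
1-\delta\le\kappa\,\varepsilon^2,
\]
then there is a pure-strategy equilibrium, with strict incentives after every history, whose loss is at most $C\zeta$ under $Q$ and under every player's model.
\end{theorem}

A dispute needs stakes of order $1/\varepsilon$. It then moves the accounts by about $(1-\delta)/\varepsilon$, and the square of this movement must be small relative to the claims retired, which are of order $1-\delta$. This gives the condition on $\delta$. When two members who are both owed too much have a dispute, the more optimistic one exerts maximal effort and the more skeptical one minimal effort. Lemma 2 of \citet{Bonomi2024} finds effort distortions in the same directions.

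The order $\varepsilon^2$ is necessary in teams where output cannot assign blame.

\begin{assumption}[Joint responsibility]\label{ass:joint}
There are distributions $G,G_0$ and a function $p(e)\in(0,1)$, strictly increasing in each effort, such that $Q(e)=p(e)G+(1-p(e))G_0$. Under $Q$, the lowest effort is strictly dominant for every player, and every profile that maximizes total surplus has all players above their lowest effort.
\end{assumption}

Let $W^*$ be the maximal total surplus under $Q$.

\begin{proposition}\label{prop:converse}
Under Assumption \ref{ass:joint} there are $\kappa',\Delta>0$ such that, if the models are $\zeta$-accurate and $\zeta^2\le\kappa'(1-\delta)$, every equilibrium yields expected total surplus at most $W^*-\Delta$ under $Q$.
\end{proposition}

The case $\zeta=0$ is the inefficiency found by \citet{RMM}. Suppose that both assumptions hold and $e^*$ maximizes total surplus, as in section \ref{sec:example}, and let $\zeta$ be proportional to $\varepsilon$. Then the team can come within $O(\varepsilon)$ of the first best when $(1-\delta)/\varepsilon^2$ is small, and it loses a fixed amount when this ratio is large. It takes about $1/\varepsilon^2$ periods to tell the models apart. A disagreement is therefore useful if the evidence can settle it within the players' horizon.

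\section{Model Change and Learning}\label{sec:learning}

This raises a concern, since evidence that settles wagers should also change minds. The construction first of all tolerates the testing rule of \citet{Bonomi2024}, if the tests are conservative enough. Suppose that after each period every player tests her current model against each co-worker's, using that period's output and a test of size at most $\sigma$. She switches publicly upon rejection, and she always evaluates the future with her current model.

\begin{proposition}\label{prop:tests}
There is $\kappa''>0$ such that Theorem \ref{thm:rate} remains valid, with a larger $C$, for testing players with $\sigma\le\kappa''(1-\delta)^2$.
\end{proposition}

Bayesian players pose a harder problem. They accumulate evidence, so their disagreement disappears with probability one, and cooperation might unravel from that point backward. We show that it need not.

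Suppose that a breakthrough occurs with a known probability $p(e)\in(0,1)$ and that output is zero otherwise. The value of a breakthrough lies in a finite set $Z\subset(0,\infty)$. Its distribution depends on a fixed state $\theta\in\{1,\dots,n\}$:
\[
G_\theta(z)=G(z)\,(1+\varepsilon g_\theta(z)).
\]
Here $G$ has full support, $\sum_zG(z)g_\theta(z)=0$, and $\sum_zG(z)\,z\,g_\theta(z)$ is strictly decreasing in $\theta$. Player $i$ initially considers state $i$ to be $e^L$ times as likely as each other state, and she updates by Bayes' rule. As in the bandit example of \citet{Bonomi2024}, effort affects only how often evidence arrives. Posteriors therefore depend only on the public history, even after a deviation. Equilibrium is defined as before, with each player using her current posterior.

Call the game with $\varepsilon=0$ the \emph{benchmark}. Its players are like-minded. Let $V^0$ be its set $V$, and $W^*$ its maximal total surplus.

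\begin{theorem}\label{thm:bayes}
\begin{enumerate}[(i)]
\item Let the benchmark satisfy Assumption \ref{ass:partner}, and let $V^0$ have nonempty interior. There are $\varepsilon_0,\kappa,C>0$ such that, if $\varepsilon\le\varepsilon_0$, $1-\delta\le\kappa\varepsilon^2$ and $L\ge C\varepsilon^2/(1-\delta)$, some equilibrium has loss at most
\[
C\left(\varepsilon+\frac{\varepsilon^2}{(1-\delta)L}\right)\qquad\text{in every state }\theta .
\]
\item Let the benchmark satisfy Assumption \ref{ass:joint}, and suppose instead that the players share a prior. There is $\Delta>0$ such that, for all small $\varepsilon$, every prior and every $\delta$, each equilibrium yields expected total surplus at most $W^*-\Delta$.
\end{enumerate}
\end{theorem}

At $1-\delta=\kappa\varepsilon^2$ the loss in (i) is of order $\varepsilon+1/L$. The confidence needed for a given level of efficiency thus stays fixed as the competing views converge. All the hypotheses hold when the benchmark is a linear team (see the appendix). The interior condition fails in section \ref{sec:example}, and we do not know whether it can be dropped.

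The idea is to wind the relationship down as evidence accumulates. The center of the accounts moves gradually from the target payoff to a point of $V^0$, and it arrives before anyone has lost confidence in her view. From there the team can keep its promises without disputes.

\section{Conclusion}\label{sec:conclusion}

The classical bound on what patient partners can achieve in public equilibrium depends on their agreeing exactly about the technology. When fixed models conflict, the incentive constraints of different camps separate, and wagers on output take the place of collective punishment. The wagers are rarely needed over the relevant horizon, so members who disagree about the technology can all agree that the team will behave almost efficiently.

For team formation, this suggests that the size of a disagreement matters less than its presence. In a long partnership, several members whose views are slightly different and nearly correct can do much better than members who all know the truth. It remains open whether Bayesian players can do as well when they disagree about the marginal product of hidden effort, since a deviation then gives the deviator private beliefs.

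\newpage
\appendix
\section{Appendix}
\setcounter{lemma}{0}
\renewcommand{\thelemma}{A.\arabic{lemma}}

Throughout, $h=(1-\delta)/\delta$, so that $\delta(1+h)=1$ and $\delta h=1-\delta$. The norm $|\cdot|$ is Euclidean, and $\one_i$ is the $i$th unit vector.

\subsection{Accounts, Balls, and Wagers}

The first lemma is the self-generation argument of \citet{APS}, with each coordinate evaluated by its own model.

\begin{lemma}\label{lem:accounts}
(i) Suppose that schemes $(\alpha_t,x_t)$ are chosen as a function of the public history, and that the accounts
\begin{equation}\label{eq:account}
v_{t+1}=v_t+h\,\big(v_t-u(\alpha_t)+x_t(y_t)\big)
\end{equation}
are bounded uniformly over histories. Then playing $\alpha_t$ is an equilibrium with payoff $v_0$.

(ii) Take any equilibrium and condition on the first public draw. Its payoff $v$ and continuation payoffs $w(y)\in E(\delta)$ satisfy $w(y)=v+h(v-u(\alpha)+x(y))$ for some scheme $(\alpha,x)$.
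\end{lemma}

\paragraph{Proof} (i) If $i$ plays $a_i$ at date $t$, her expectation of $(1-\delta)r_i+\delta v_{i,t+1}$ is
\begin{equation}\label{eq:onestep}
v_{i,t}+(1-\delta)\big[u_i(a_i,\alpha_{-i,t})+P_i(a_i,\alpha_{-i,t})x_{i,t}-u_i(\alpha_t)\big].
\end{equation}
By the definition of a scheme, the bracket is nonpositive, and it is zero on the support of $\alpha_{i,t}$. Iterating and using boundedness, no strategy earns more than $v_{i,t}$, and the prescribed one earns $v_{i,t}$.

(ii) Let $\alpha$ be the first-period profile and put $x_i=(w_i-P_i(\alpha)w_i)/h$. First-period optimality makes $(\alpha,x)$ a scheme. The formula follows from $v_i=(1-\delta)u_i(\alpha)+\delta P_i(\alpha)w_i$. \hfill$\square$

\begin{lemma}\label{lem:ball}
Let $0<\gamma\le D$ and $h\le R\gamma/(2D^2)$. Suppose that $|\omega|\le R$ and $|d|\le D$, and that $\omega\cdot d\le-\gamma|\omega|$ if $|\omega|\ge R/2$. Then $|\omega+hd|\le R$.
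\end{lemma}

\paragraph{Proof} If $|\omega|\ge R/2$, then $|\omega+hd|^2\le|\omega|^2-hR\gamma+h^2D^2\le|\omega|^2$. Otherwise use $hD\le R/2$. \hfill$\square$

\medskip
Fix a ball with center $\bar v$ and radius $R$. Say that a scheme \emph{guards} the unit vector $\lambda$ with margin $\gamma$ if
\begin{equation}\label{eq:guard}
\lambda\cdot\big(u(\alpha)-x(y)-\bar v\big)\ge R+\gamma\qquad\text{for all }y .
\end{equation}
With $\omega_t=v_t-\bar v$, equation \eqref{eq:account} reads $\omega_{t+1}=\omega_t+hd_t$, where $d_t=\omega_t+\bar v-u(\alpha_t)+x_t(y_t)$. A rule for choosing schemes is \emph{guarded} if it uses a guard of $\omega_t/|\omega_t|$ with margin $\gamma$ whenever $|\omega_t|\ge R/2$. It is unrestricted when $|\omega_t|<R/2$. Let $D$ bound $R+|u(\alpha)-x(y)-\bar v|$ over all schemes that the rule uses. The two lemmas give the following conclusion.
\begin{equation}\label{eq:guarded}
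\text{If }h\le \frac{R\gamma}{2D^2},\text{ a guarded rule started in the ball is an equilibrium.}
\end{equation}

The next lemma constructs a wager that is consistent with the efforts it induces.

\begin{lemma}\label{lem:wager}
Let $P$ and $P'$ conflict at the technology profile $k$, let $b\in\R^n$, and put $N=2\max_{l,a}|u_l(a)|$. There are a profile $\alpha$ using $k$ and a function $f$ with $(P(\alpha)-P'(\alpha))f=1$ such that $(\alpha,x)$ is a scheme whenever, for every player $l$,
\begin{enumerate}[(a)]
\item $x_l=b_l\,(f-P_l(\alpha)f)$ on $Y_k$, and
\item $x_l\le-N$ on each $Y_{k'}$ such that $k'$ differs from $k$ exactly in coordinate $l$.
\end{enumerate}
\end{lemma}

\paragraph{Proof} For $\alpha$ using $k$, let $f_\alpha=(P(\alpha)-P'(\alpha))/|P(\alpha)-P'(\alpha)|^2\in\R^Y$. By conflict, this is well defined and continuous in $\alpha$. Map $\alpha$ to the set of profiles $\alpha'$ using $k$ in which each $\alpha'_l$ maximizes
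\[
u_l(\alpha'_l,\alpha_{-l})+b_l\,P_l(\alpha'_l,\alpha_{-l})f_\alpha
\]
over $l$'s mixed efforts. This correspondence has nonempty convex values and a closed graph, so it has a fixed point $\alpha$ by Kakutani's theorem. Put $f=f_\alpha$. Under (a), each $x_l$ has mean zero under $P_l(\alpha)$, and no change of effort is profitable. Under (b), a change of technology earns at most $\max u_l-N\le u_l(\alpha)$. \hfill$\square$

\subsection{Proofs for Section \ref{sec:patient}}

\paragraph{Proof of Lemma \ref{lem:infinite}} Let $\lambda_i\lambda_j\ne0$, with $i$ and $j$ in different camps, and let $M>0$. Apply Lemma \ref{lem:wager} to $P=P_i$ and $P'=P_j$, with $b_i=M/\lambda_i$, $b_j=-M/\lambda_j$ and all other $b_l=0$. On $Y_k$,
\[
\lambda\cdot x=M\,(f-P_i(\alpha)f)-M\,(f-P_j(\alpha)f)=-M .
\]
At an outcome outside $Y_k$, condition (b) restricts at most one coordinate of $x$. Hence one of $x_i,x_j$ can be chosen to make $\lambda\cdot x=-M$ there too. Thus $S(\lambda)\ge\min_a\lambda\cdot u(a)+M$ for every $M$. \hfill$\square$

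\paragraph{Proof of Theorem \ref{thm:product}} By Lemma \ref{lem:infinite}, $V=\{v:\lambda\cdot v\le S(\lambda)\text{ for all }\lambda\in\R^n\}$.

Fix $\lambda$ and let $m=\sup_{v\in E(\delta)}\lambda\cdot v$. In Lemma \ref{lem:accounts}(ii), choose $y$ to maximize $\lambda\cdot x(y)$. Since $\lambda\cdot w(y)\le m$, we get $(1+h)\,\lambda\cdot v\le m+hS(\lambda)$. Averaging over the first draw and taking the supremum gives $m\le S(\lambda)$. Hence $E(\delta)\subseteq V$.

Now take a closed ball in the interior of $V$, with center $\bar v$ and radius $R$. Every unit $\lambda$ has $S(\lambda)>\lambda\cdot\bar v+R$, so some scheme guards it with a positive margin. That scheme guards all nearby directions with half the margin. By compactness, finitely many schemes guard all directions with a common margin $\gamma>0$. Use any one of them when $|\omega_t|<R/2$. By \eqref{eq:guarded}, the ball lies in $E(\delta)$ for all $\delta$ close to one. Finitely many such balls cover any compact subset of the interior of $V$. \hfill$\square$

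\paragraph{Proof of Theorem \ref{thm:play}} Let $(a^*,x^*)$ be a scheme. Take a ball centered at $\bar v=u(a^*)$ and a finite set of guards as in the last proof, and start from $\omega_0=0$. We specify a choice from a finite list of schemes for the histories with $|\omega_t|<R/2$. The list will not depend on $\delta$, so \eqref{eq:guarded} gives an equilibrium with payoff $u(a^*)$ for $\delta$ close to one.

Let $\mathcal Q$ consist of the players' models and the further laws. By Assumption \ref{ass:conflict}, every $Q\in\mathcal Q$ satisfies the proviso of the theorem. Two laws that agree at all enforceable mixed profiles give the same loss, so we keep only one law from each such class. Fix $\rho\in(0,1)$.

\emph{Opening phase.} For each pair of laws in $\mathcal Q$, pick a scheme at whose profile they differ. Play each of these schemes a fixed number of times, for $T_0$ periods in all. By the law of large numbers, $T_0$ can be chosen so that an estimate $\widehat Q$ based on these outcomes satisfies $\Pr_Q(\widehat Q\neq Q)\le\rho$ for all $Q\in\mathcal Q$.

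\emph{Steering phase.} Suppose that $\widehat Q=Q$. Let $I_Q=\{j:Q(a^*)\ne P_j(a^*)\}$ and $M=(n/\rho)\max_y|x^*(y)|$. For $j\in I_Q$ and $s\in\{-1,1\}$, apply Lemma \ref{lem:wager} to $P=Q$ and $P'=P_j$, with $b_j=-sM$ and all other $b_l=0$. This gives a scheme $(\alpha^{j,s},x^{j,s})$ with
\[
Q(\alpha^{j,s})\,x^{j,s}=-sM\,\one_j .
\]
In each period, use $(a^*,x^*)$ with probability $1-\rho$. With probability $\rho$, draw $j$ uniformly from $I_Q$ and use the scheme with $s$ equal to the sign of $\omega_{j}$, taking $s=1$ if $\omega_j=0$. If $I_Q$ is empty, always use $(a^*,x^*)$.

\emph{The loss.} The list of schemes is finite, which fixes $D$. For small $h$ we have $|\omega_t|\le T_0hD<R/2$ for $t\le T_0$, so the opening phase is not interrupted. Let the true law be $Q$, and condition on $\widehat Q=Q$. Count time from the start of the steering phase, and let $\tau$ be the first date with $|\omega_t|\ge R/2$. Let $U$ be the diameter of the set of stage payoff vectors. For $j\notin I_Q$ we have $Q(a^*)x_j^*=0$. Hence, before $\tau$, the conditional expectation of $\omega\cdot d$ is at most
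\[
|\omega|^2+\rho RU+\sum_{j\in I_Q}|\omega_j|\Big(\max_y|x^*(y)|-\frac{\rho M}{n}\Big)=|\omega|^2+\rho RU .
\]
It follows that $\E_t|\omega_{t+1}|^2\le(1+2h)|\omega_t|^2+hB$, where $B=2\rho RU+hD^2$. Since $\delta^2(1+2h)\le1$, the process $\delta^{2t}|\omega_t|^2-hB\sum_{s=1}^t\delta^{2s}$, stopped at $\tau$, is a bounded supermartingale. Also $h\sum_{s\ge1}\delta^{2s}\le1/2$. Therefore
\[
\frac{R^2}{4}\,\E\,\delta^{2\tau}\le(T_0hD)^2+\rho RU+\frac{hD^2}{2}.
\]
The loss under $Q$ is at most $(1-\delta^{T_0})+2\rho+(\E\,\delta^{2\tau})^{1/2}$. These terms cover the opening phase, a wrong estimate, the steering wagers, and all dates from $\tau$ on. As $\delta\to1$, the limit superior of this bound is at most $2\rho+2\sqrt{\rho U/R}$, which is below $\eta$ for small $\rho$. \hfill$\square$

\medskip
The score is a supremum of continuous functions, so it is lower semicontinuous. By compactness of the unit sphere, this gives a criterion that we use repeatedly:
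\begin{equation}\label{eq:interior}
v\in\operatorname{int}V\ \text{ if }\ S(\lambda)>\lambda\cdot v\ \text{ for every unit }\lambda\text{ supported on one camp.}
\end{equation}

\paragraph{Proof of Corollary \ref{cor:folk}} Suppose that $a_i$ is a static best reply to $a_{-i}$. Take a scheme that enforces $a$ and replace $x_i$ by zero. The result is again a scheme, so $S(\pm\one_i)\ge\pm u_i(a)$. Apply this to a profile that maximizes $u_i$ and to one that attains $i$'s pure minmax payoff. Every camp is a single player, so \eqref{eq:interior} applies. \hfill$\square$

\paragraph{Proof of Proposition \ref{prop:dissenter}} Allowing payments preserves Assumption \ref{ass:conflict}. Since paying is costly, $a^*$ remains enforceable and $\alpha^0$ remains a static equilibrium. Let $\lambda$ be a unit vector supported on a camp $J$. If $\lambda\le0$, the scheme $(\alpha^0,0)$ gives $S(\lambda)\ge\lambda\cdot u(\alpha^0)>\lambda\cdot u(a^*)$.

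Otherwise let $i$ have the largest weight, so $\lambda_i>0$, and take $j\notin J$. Let the players follow $\alpha^0$ while $j$ pays $T$ to $i$. Put $x_j=-T$ if this payment is not made, and set all other values of $x$ to zero. This is a scheme with $\lambda\cdot x=0$. Hence
\[
S(\lambda)\ge\lambda\cdot u(\alpha^0)+\lambda_iT>\lambda\cdot u(\alpha^0)+\lambda_i\sum_l[u_l(a^*)-u_l(\alpha^0)]\ge\lambda\cdot u(a^*).
\]
Now apply \eqref{eq:interior}. \hfill$\square$

\paragraph{Proof of Proposition \ref{prop:camps}} Subtract $p_J$ from the payoffs of each camp $J$. Universal shirking then pays zero, and full effort pays each player $nb-c$. Call the latter vector $u^*$. In any scheme, $x_i$ equals a slope $\beta_i$ times the difference between $y\in\{0,1\}$ and $i$'s forecast of it. Player $i$ is willing to work if and only if $\beta_i\ge\beta^*=c/b-1>0$, and willing to shirk if and only if $\beta_i\le\beta^*$.

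Let $J$ have $m<c/b$ members, and let $\lambda\ne0$ be supported on $J$. There are three cases.
\begin{itemize}
\item If $\sum\lambda_i<0$, universal shirking gives $S(\lambda)\ge0>\lambda\cdot u^*$.
\item If $\sum\lambda_i>0$, let $J$ shirk with zero slopes while everyone else works. Each member of $J$ earns $(n-m)b>nb-c$, so $S(\lambda)>\lambda\cdot u^*$.
\item If $\sum\lambda_i=0$, give everyone the slope $\beta^*$, so that $\lambda\cdot x=0$. Let the only worker be a player $j$ with $\lambda_j<0$. Then $S(\lambda)\ge-c\lambda_j>0=\lambda\cdot u^*$.
\end{itemize}
The first claim follows from \eqref{eq:interior}.

Now let $J$ have $m>c/b$ members, and let $\lambda$ be its indicator vector. Every additional worker raises $\lambda\cdot u$ by at least $mb-c>0$. If some member of $J$ shirks for sure, then $\lambda\cdot u(\alpha)\le\lambda\cdot u^*-(mb-c)$, and the value burnt is nonnegative. Otherwise all members of $J$ have slopes of at least $\beta^*$, and the value burnt is at least $m\beta^*(1-p_J-nb)>0$. Hence $S(\lambda)<\lambda\cdot u^*$. \hfill$\square$

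\subsection{Examples}

\paragraph{The Illustration} Let both partners add $\varepsilon\in[0,0.4)$ to the success probabilities, and subtract $20\varepsilon$ from their payoffs. Take $\lambda=(1,1)$. If both work with positive probability, each slope is at least $5$, and the expression in \eqref{eq:score} is at most $6-10(0.6-\varepsilon)<4$. If one partner shirks for sure, it is at most $4$. Each partner can guarantee $2$, so $E(\delta)=\{(2,2)\}$. Continuation payoffs are then constant, and both always shirk.

When only Ann is optimistic, the proof of Corollary \ref{cor:folk} shows that $V$ contains the stated square. It is no larger. The value burnt in direction $\one_i$ is nonnegative, so $S(\one_i)\le\max u_i$. In any scheme, $u_i(\alpha)\ge u_i(\text{Shirk},\alpha_{-i})+\min_yx_i(y)$, so $-S(-\one_i)$ is at least $i$'s payoff from mutual shirking.

\paragraph{The Like-Minded Linear Team} We verify that $V$ has an interior when there is one camp, keeping the notation of the last proof. Let $\lambda$ be a unit vector with $\sum\lambda_i\ge0$, and let $j$ have the smallest weight. Then $\Lambda=\sum_{l\ne j}\lambda_l$ is positive and at least $-\lambda_j$. Let $j$ work with slope $\beta^*$, and let the others shirk with slope $-\beta^*\lambda_j/\Lambda\le\beta^*$. Then $\lambda\cdot x=0$ and $S(\lambda)\ge b\sum\lambda_i-c\lambda_j>0$, where we use $nb>c$ if $\lambda_j\ge0$. By lower semicontinuity, $S$ is bounded away from zero on these directions. In all other directions $S(\lambda)\ge0$. Hence $(t,\dots,t)$ satisfies \eqref{eq:interior} for small $t>0$. The same schemes work when a success has a random value with mean one.

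\subsection{Proofs for Section \ref{sec:small}}

From here on, $C$ and the constants in $O(\cdot)$ depend only on the underlying partnership, and $C$ may change from line to line. Let $q>0$ be the smallest probability that $Q$ gives to any outcome at any profile.

\paragraph{Proof of Theorem \ref{thm:rate}} Let $u^Q$ denote stage payoffs under $Q$. Let $e^i$ be $e^*$ with $i$'s effort replaced by a best reply under $Q$. By Assumption \ref{ass:partner}(ii), there is $g>0$ with
\[
u^Q_i(e^i)-u_i^Q(e^*)\ge g\quad\text{and}\quad u_i^Q(e^*)-u^Q_i(e^0)\ge g\qquad\text{for all }i .
\]
We use the ball with center $\bar v=u(e^*)$ and radius $R=g/4$, and the margin $\gamma=g/4$. Every scheme will have a pure profile $e$ and the form $x_l(y)=b_l(y-\mu_l(e))$.

\emph{Step 1: bounded schemes.} By Assumption \ref{ass:partner}(i), for any $e$ and $l$, the rates $b_l$ at which $e_l$ uniquely maximizes $(s_l+b_l)\mu(\cdot,e_{-l})-c_l$ form a nonempty open interval. Its closure consists of the rates at which $e_l$ is a maximizer. Fix rates in these open intervals for $e^*$, $e^0$ and each $e^i$. At $e^0$ take all rates to be zero. At $e^i$ take $i$'s own rate so close to zero that $|b_i|(\max Y-\min Y)\le g/8$.

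For $\zeta_0$ small, the same rates define schemes under any $\zeta_0$-accurate models, and every deviation loses at least a fixed amount $m_0>0$. Moreover, the left side of \eqref{eq:guard} is at least $3g/4$ for $e^i$ in direction $\one_i$, and for $e^0$ in direction $-\one_i$. These schemes are bounded uniformly in the models. Hence there is a fixed $\rho>0$ such that they guard, with margin $\gamma$, every unit $\lambda$ that has at most one coordinate larger than $\rho$ in absolute value.

\emph{Step 2: disputes.} Every other unit $\lambda$ has $|\lambda_i|,|\lambda_j|>\rho$ for some $i<j$. Put
\[
b_i=\frac{M}{\varepsilon\lambda_i},\qquad b_j=-\frac{M}{\varepsilon\lambda_j},\qquad b_l=-s_l\quad(l\ne i,j).
\]
For $\zeta_0$ small, the increments of each $\mu_l$ in own effort are at least half those of $\mu$. Also $\varepsilon\le C\zeta\le C\zeta_0$. So for a large fixed $M$, each of $i$ and $j$ has a strictly dominant effort: the highest if her rate is positive, and the lowest if it is negative. For everyone else the lowest effort is strictly dominant. After reducing $m_0$, every deviation again loses at least $m_0$. At the resulting profile $e$,
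\[
\lambda\cdot x(y)=-\frac M\varepsilon\big(\mu_i(e)-\mu_j(e)\big)-\sum_{l\ne i,j}\lambda_ls_l\big(y-\mu_l(e)\big)\le-M+C
\]
for every $y$, with $C$ independent of $M$. Thus a large fixed $M$ gives \eqref{eq:guard}.

\emph{Step 3: equilibrium.} Use these guards when $|\omega_t|\ge R/2$, and the scheme $(e^*,x^*)$ of Step 1 otherwise. All rates are $O(1/\varepsilon)$, so $D\le C/\varepsilon$. For small $\kappa$, the inequality $1-\delta\le\kappa\varepsilon^2$ implies $h\le R\gamma/(2D^2)$. By \eqref{eq:guarded}, this rule started at $\omega_0=0$ is an equilibrium. By \eqref{eq:onestep}, a one-period deviation costs at least $(1-\delta)m_0$.

\emph{Step 4: the loss.} Let $\tau$ be the first date with $|\omega_t|\ge R/2$. The loss is at most $\E\,\delta^\tau$. Before $\tau$ we have $\omega_{t+1}=(1+h)\omega_t+hx^*(y_t)$. Hence, when $\tau$ is finite,
\begin{equation}\label{eq:exit}
\frac R2\,\delta^\tau\le|\delta^\tau\omega_\tau|=\Big|(1-\delta)\sum_{t<\tau}\delta^tx^*(y_t)\Big| .
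\end{equation}
Under $Q$ or any $P_i$, the mean of $x^*$ at $e^*$ is $O(\zeta)$. After subtracting this mean, the expression inside the norm is a stopped martingale with second moment at most $C(1-\delta)^2\sum_t\delta^{2t}\le C(1-\delta)$. Therefore $\E\,\delta^\tau\le C(\zeta+\sqrt{1-\delta})\le C\zeta$. \hfill$\square$

\paragraph{Proof of Proposition \ref{prop:converse}} Let $m>0$ be the smallest gain under $Q$ from switching to the lowest effort from a higher one. Let $W'<W^*$ be the largest total surplus at a profile in which someone exerts the lowest effort. Put
\[
\Delta_0=\min\{W^*-W',\ (1-\max_ep(e))\,nm/2\}.
\]
Let $B$ bound the norm of all realized payoff vectors. Define $\Phi(v)=\sum_iv_i+\beta|v|^2$, with $\beta>0$ so small that $2\beta B\le1/2$ and $5\beta B^2\le\Delta_0/4$. We write $o(1)$ for terms that vanish as $\kappa'\to0$, uniformly in $\delta$, the models and the equilibrium. Note that $\zeta=o(1)$.

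Fix $\xi\in(0,1]$. Choose $v\in E(\delta)$ with $\Phi(v)\ge\sup_{E(\delta)}\Phi-h\xi$. Because $\Phi$ is convex, we may take $v$ to be a payoff conditional on the first draw. Take $(\alpha,x)$ from Lemma \ref{lem:accounts}(ii). Put $d(y)=v-u(\alpha)+x(y)$ and $\lambda=\nabla\Phi(v)\in[1/2,3/2]^n$. Since $v+hd(y)\in E(\delta)$,
\begin{equation}\label{eq:curv}
\lambda\cdot d(y)+\beta h|d(y)|^2\le\xi\qquad\text{for all }y .
\end{equation}

\emph{The stakes are too small for disagreement to matter.} Let $N=\max_y|d(y)|$. Since $P_i(\alpha)d_i=v_i-u_i(\alpha)$,
\begin{equation}\label{eq:approx}
\big|Q(\alpha)(\lambda\cdot d)-\lambda\cdot(v-u(\alpha))\big|\le2n\zeta N .
\end{equation}
Taking the $Q(\alpha)$-expectation of \eqref{eq:curv} gives $\beta hqN^2\le C(1+\zeta N)$. Multiplying by $\zeta^2/h\le\kappa'$ gives $\beta q(\zeta N)^2\le C\kappa'(1+\zeta N)$. Hence $\zeta N=o(1)$. By \eqref{eq:approx}, and because $\lambda$ is within $2\beta B$ of $(1,\dots,1)$,
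\begin{equation}\label{eq:total}
\sum_iv_i\le\sum_iu_i^Q(\alpha)+Q(\alpha)(\lambda\cdot d)+4\beta B^2+o(1).
\end{equation}

\emph{Either someone shirks or value is burnt.} If some player exerts the lowest effort for sure, the first two terms on the right of \eqref{eq:total} add up to at most $W'+\xi$. Otherwise each player $i$ weakly prefers some higher effort $e_i$ to her lowest effort $\underline e_i$. Replacing $P_i$ by $Q$ in this comparison costs $O(\zeta+\zeta N)$, so
\[
\big[p(e_i,\alpha_{-i})-p(\underline e_i,\alpha_{-i})\big]\,(G-G_0)d_i\ge m-o(1).
\]
The bracket lies in $(0,1)$, so $(G-G_0)d_i\ge m-o(1)$. Using \eqref{eq:curv},
\[
Q(\alpha)(\lambda\cdot d)=G(\lambda\cdot d)-(1-p(\alpha))\sum_i\lambda_i(G-G_0)d_i\le\xi-\Delta_0+o(1).
\]
In both cases $\sum_iv_i\le W^*-\Delta_0+\xi+4\beta B^2+o(1)$. Every $v'\in E(\delta)$ has $\sum_iv_i'\le\Phi(v')\le\sum_iv_i+\beta B^2+h\xi$. Letting $\xi\to0$ gives $\sum_iv'_i\le W^*-3\Delta_0/4+o(1)$.

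\emph{From subjective to true payoffs.} The relative entropy of $P_i(e)$ with respect to $Q(e)$ is at most $\zeta^2/q$. By the chain rule and Pinsker's inequality, the distributions of play up to date $t$ under $P_i$ and $Q$ are within $C\zeta\sqrt{t+1}$ in total variation. By Jensen's inequality, $i$'s subjective and true payoffs then differ by at most $C\zeta/\sqrt{1-\delta}=o(1)$. Take $\Delta=\Delta_0/2$ and $\kappa'$ small. \hfill$\square$

\subsection{Proofs for Section \ref{sec:learning}}

\paragraph{Proof of Proposition \ref{prop:tests}} Take $\zeta_0\le q/2$ in Theorem \ref{thm:rate}. Follow its strategies until the first switch, and play $e^0$ afterward. This profile is a strict static equilibrium under every assignment of the models to the players.

Every output has probability at least $q/2$ under each model and effort profile. A test of size at most $\sigma$ therefore rejects with probability at most $2\sigma/q$ after any output. So, whatever the players do, a switch occurs in each period with probability at most $C\sigma$. By coupling with the game without switches, the payoffs from conforming and from a one-period deviation each change by at most $C\sigma/(1-\delta)$. For small $\kappa''$ this is less than $(1-\delta)m_0/3$, so incentives remain strict. The loss rises by at most $C\sigma/(1-\delta)\le C\zeta$. \hfill$\square$

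\paragraph{Proof of Theorem \ref{thm:bayes}(i)} Constants may now also depend on the functions $g_\theta$. Let $u^0$ and $S^0$ be the benchmark payoffs and score. Put $u^*=u^0(e^*)$, and fix $v^0\in\operatorname{int}V^0$. We take $\kappa\le1$. Then $\varepsilon^2/(1-\delta)\ge1$, and the hypothesis on $L$ lets us assume that $L$ exceeds any fixed constant.

\emph{Step 1: beliefs.} Let $\ell_\theta$ be the sum of $\log(1+\varepsilon g_\theta(z))$ over past breakthroughs. Whatever efforts were chosen, player $i$'s posterior on $\theta$ is proportional to $\exp(L\,\one\{\theta=i\}+\ell_\theta)$. Let $G^\ell_i$ be her resulting forecast of a breakthrough's value, and let $\mu_i^\ell(e)=p(e)\,G_i^\ell z$ be her expected output.

If $|\ell|\le L/4$, she gives probability at most $ne^{-L/2}$ to states other than $i$. For large $L$ there is thus a fixed $c_1>0$ such that
\begin{equation}\label{eq:sep}
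\mu_i^\ell(e)-\mu_j^\ell(e)\ge c_1\varepsilon\qquad\text{for all }e,\ i<j\text{ and }|\ell|\le L/4 .
\end{equation}
The increment of $\ell$ at a breakthrough is $O(\varepsilon)$. Its mean under any mixture of the $G_\theta$ is $O(\varepsilon^2)$, because each $g_\theta$ has mean zero under $G$.

\emph{Step 2: a moving center.} Fix a smooth $\chi:\R^n\to[0,1]$ that equals one on $\{|\cdot|\le1/8\}$ and zero on $\{|\cdot|\ge1/4\}$. Put
\[
\bar v(\ell)=v^0+\chi(\ell/L)\,(u^*-v^0).
\]
Let $\ell'$ denote the updated vector, and define
\[
\nu_i(\ell)=s_i\,(G^\ell_iz-Gz)+\frac1h\,G_i^\ell\big[\bar v_i(\ell')-\bar v_i(\ell)\big].
\]
This is what a breakthrough is worth to $i$ beyond its benchmark value, through her forecast and through the movement of the center. The first and second derivatives of $\bar v$ are $O(1/L)$. Taylor's theorem and Step 1 give
\begin{equation}\label{eq:nu}
|\nu(\ell)|\le C\Big(\varepsilon+\frac{\varepsilon^2}{hL}\Big)\qquad\text{for all }\ell .
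\end{equation}

\emph{Step 3: guards.} Define an \emph{$\ell$-scheme} like a scheme, using the benchmark payoffs $u^0$ and each player's forecast at $\ell$ to evaluate $x_i$. In a benchmark scheme, replace $x(z)$ for $z\in Z$ by its average under $G$. This preserves incentives, zero means and inequality \eqref{eq:guard}. The result depends only on whether a breakthrough occurs, so it is an $\ell$-scheme for every $\ell$. We take all benchmark schemes in this form, including the scheme $(e^*,x^*)$ from the proof of Theorem \ref{thm:rate}.

We have $S^0(\pm\one_i)>\pm v_i$ at $v=v^0$ by interiority, and at $v=u^*$ by Step 1 of that proof. Hence there are $R,\gamma>0$ and a finite set of benchmark schemes with two properties. First, they guard the directions $\pm\one_i$ with margin $3\gamma$, for every center on the segment from $v^0$ to $u^*$. Second, as in the proof of Theorem \ref{thm:product}, they guard all directions with margin $2\gamma$ for the center $v^0$.

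The second property provides all guards when $|\ell|>L/4$. Let $|\ell|\le L/4$. For a fixed $\rho>0$, the first property provides guards with margin $2\gamma$ for each unit $\lambda$ with at most one coordinate above $\rho$ in absolute value. Otherwise $|\lambda_i|,|\lambda_j|>\rho$ for some $i<j$. Put $b_i=M/(\varepsilon\lambda_i)$, $b_j=-M/(\varepsilon\lambda_j)$ and all other $b_l=0$. Let $\alpha$ be a Nash equilibrium of the game with payoffs $u_l^0+b_l\mu^\ell_l$, and put $x_l=b_l(y-\mu_l^\ell(\alpha))$. This is an $\ell$-scheme, and \eqref{eq:sep} gives $\lambda\cdot x(y)\le-c_1M$ for every $y$. For a large fixed $M$, it guards $\lambda$ with margin $2\gamma$.

\emph{Step 4: equilibrium.} Promise $v=\bar v(\ell)+\omega$, starting from $\ell=0$ and $\omega=0$. Use $(e^*,x^*)$ if $|\omega|<R/2$, and a guard of $\omega/|\omega|$ for the center $\bar v(\ell)$ otherwise. Update $\omega'=\omega+hd$, where
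\[
d=\omega+\bar v(\ell)-u^0(\alpha)+x(y)-\one\{y>0\}\,\nu(\ell).
\]
By \eqref{eq:nu}, $|\nu|\le\gamma$ when $\varepsilon_0$ is small and the constant in the hypothesis on $L$ is large. Also $|d|\le C/\varepsilon$. For small $\kappa$, Lemma \ref{lem:ball} therefore keeps $|\omega|\le R$ after every history.

Suppose that $i$ chooses $e_i$, and compute her expectation of $(1-\delta)r_i+\delta(\bar v_i(\ell')+\omega_i')$. Her forecast of the breakthrough's value and the movement of the center add $(1-\delta)\,p(e_i,\alpha_{-i})\,\nu_i(\ell)$ to the benchmark expression. The last term of $d$ subtracts the same amount. What remains is
\[
v_i+(1-\delta)\big[u_i^0(e_i,\alpha_{-i})+\E_i[x_i\mid e_i,\alpha_{-i},\ell]-u_i^0(\alpha)\big].
\]
This is at most $v_i$, with equality on the support of $\alpha_i$. Posteriors depend only on $\ell$, even after deviations, so iterating as in Lemma \ref{lem:accounts}(i) shows that we have an equilibrium.

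\emph{Step 5: the loss.} Fix the true state. Let $\tau$ be the first date with $|\omega|\ge R/2$, and $\tau'$ the first date with $|\ell|>L/8$. The loss is at most $\E[\delta^\tau\one\{\tau\le\tau'\}]+\E\,\delta^{\tau'}$.

Before $\min\{\tau,\tau'\}$ the center is $u^*$. On $\{\tau\le\tau'\}$, inequality \eqref{eq:exit} therefore holds with $x^*(y_t)-\one\{y_t>0\}\nu(\ell_t)$ in place of $x^*(y_t)$. Since $x^*$ has mean zero in every state, the first term is at most $C(\sup_\ell|\nu(\ell)|+\sqrt{1-\delta})$.

By Step 1 and Doob's inequality, $\E\max_{s\le t}|\ell_s|\le C(\varepsilon^2t+\varepsilon\sqrt t)$. Markov's and Jensen's inequalities give
\[
\E\,\delta^{\tau'}=(1-\delta)\sum_t\delta^t\Pr(\tau'\le t)\le\frac CL\Big(\frac{\varepsilon^2}{h}+\frac{\varepsilon}{\sqrt h}\Big)\le\frac{C\varepsilon^2}{(1-\delta)L}.
\]
Together with \eqref{eq:nu} and $\sqrt{1-\delta}\le\varepsilon$, this proves the bound. \hfill$\square$

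\paragraph{Proof of Theorem \ref{thm:bayes}(ii)} Define $m$, $W'$ and $\Delta_0$ for the benchmark as in the proof of Proposition \ref{prop:converse}, with $G_0$ the point mass at zero and $p$ the breakthrough probability. Let $\overline W$ be the supremum of total payoffs over all equilibria at all common beliefs. Choose an equilibrium, conditional on its first draw, with $\sum_iv_i\ge\overline W-h\xi$. Write its continuation payoffs as $v+hd(y)$. They are equilibrium payoffs at the common posterior, so $\sum_id_i(y)\le\xi$ for all $y$.

Let $\overline G$ be the common forecast of a breakthrough's value. Stage payoffs are within $O(\varepsilon)$ of $u^0$, so
\[
\sum_iv_i=\sum_iu_i^0(\alpha)+O(\varepsilon)+\big(p(\alpha)\overline G+(1-p(\alpha))G_0\big)\sum_id_i .
\]
If some player exerts the lowest effort for sure, this is at most $W'+\xi+O(\varepsilon)$. Otherwise each player's incentive constraint gives $(\overline G-G_0)d_i\ge m-O(\varepsilon)$. The last term is then at most $\xi-(1-p(\alpha))\,n\,(m-O(\varepsilon))$. In both cases, letting $\xi\to0$ yields $\overline W\le W^*-\Delta_0+O(\varepsilon)$. Take $\Delta=\Delta_0/2$. \hfill$\square$

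\end{document}
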